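# A short consistency proof for the Markov Link Method, including the case of unbalanced samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Markov Link Method (MLM) of Loper, Penn, Bakken, Blei and Paninski relates two measurement tools that are never applied to the same specimen. It returns a polytope of candidate calibrations, and its main theorem says that the distance from the true calibration to this polytope tends to zero in probability. We prove the theorem by solving one square linear system and taking one derivative. The idea is to compare the estimator with a calibration that fits the data exactly, instead of with the true one. The only statistical input is the law of large numbers. The original requirement that the subpopulations be sampled at comparable rates turns out to be unnecessary.

---

Suppose two instruments each destroy what they measure. We would like to know the *calibration* $q^*(y|x)$, the chance that the second would have read $y$ on a specimen where the first read $x$. Loper et al. [1] approach this by running both instruments, on different specimens, in each of several subpopulations. Such data usually leave many calibrations possible, so their method reports a set $\hat\Theta$. Their theorem guarantees that, with enough data, this set is likely to contain a point close to $q^*$.

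Their proof compares the penalized likelihood of an estimate with that of $q^*$. Since $q^*$ does not fit the sample exactly, its misfit has to be carried through the logarithms and weighed across subpopulations. We avoid that work. With probability tending to one, some calibration *does* fit the sample exactly, and a single derivative in its direction shows that the estimate fits almost as well.

## 1 Relation to prior work

The theorem is due to [1], whose proof is the closest predecessor of ours. It has two stages. First, the fitted distribution of the second instrument's readings is shown to be consistent, using uniform continuity of the Kullback–Leibler divergence, a balance condition on the sample sizes, and Pinsker's inequality. Second, $q^*$ is moved into $\hat\Theta$ using a pseudoinverse and a chain of norm estimates. We keep this outline. Our Lemma 1 does the job of the pseudoinverse correction, and the main change is that we use it in the first stage too. This lets one derivative replace the divergence estimates, Pinsker's inequality and the balance condition. A later paper on the method [2] also announces consistency conditions. We have seen only its abstract, so our comparisons are with [1].

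Both of our tools are classical. Lemma 1 is an elementary instance of the stability of regular linear systems studied by Robinson [3], and its proof is the linear programmer's device of freezing the nonbasic variables. Related stability questions arise when estimating partially identified models in econometrics (cf. [4, 5]). Lemma 2 uses the directional derivative condition for mixture likelihoods (cf. Lindsay [6]). Its constant, the penalty weight times the number of positivity constraints, is the one in the standard suboptimality bound for logarithmic barriers [7, §11.2]. These references are for credit only, and the proof relies on none of them.

## 2 The Markov Link Method assumption

A specimen has a subpopulation $\ell\in\Omega_\ell$ and two potential readings $X\in\Omega_X$ and $Y\in\Omega_Y$, where all three sets are finite. Write

$$p^*_{\ell x}=\mathbb P(X=x\mid\ell),\qquad h^*_{\ell y}=\mathbb P(Y=y\mid \ell).$$

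The MLM assumes that a single matrix $q^*$ gives $\mathbb P(Y=y\mid X=x,\ell)=q^*_{xy}$ in all subpopulations. Hence $h^*=p^*q^*$. All three matrices are *stochastic*: their entries are nonnegative and their rows sum to one.

Sections 3 and 4 explain the two ideas of the proof. Appendix A gives the precise statement and the complete argument, and can be read on its own.

## 3 The identifiability problem

Unpaired readings reveal only $p^*$ and $h^*$. The calibrations compatible with a pair $(p,h)$ form the set

$$\Theta(p,h)=\{q\text{ stochastic}: pq=h\}.$$

We need to know that this set has a point near $q^*$ whenever $(p,h)$ is near $(p^*,h^*)$. As in [1], we assume that $q^*$ has positive entries and that $p^*$ has independent rows.

If $p^*$ were square, the point would be $p^{-1}h$. So we make it square by inventing subpopulations, each consisting of specimens with a single value of $X$, and we give them their true distributions of $Y$. They exist only in the proof.

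**Example.** Take one subpopulation and binary readings, with $p^*_{11}>0$. We invent a second subpopulation in which $X=2$ always. This fixes $q_{2y}=q^*_{2y}$, and the real subpopulation then gives

$$q_{1y}=\frac{h_{1y}-p_{12}\,q^*_{2y}}{p_{11}},$$

which tends to $q^*_{1y}$ as $(p,h)\to(p^*,h^*)$.

## 4 The Markov Link Method

The method starts from empirical frequencies $\hat p$ and $\hat h$. It chooses $\hat q$ to maximize the log likelihood of the $Y$ data plus a penalty $\kappa\sum_{x,y}\log q_{xy}$. It then reports $\hat\Theta=\Theta(\hat p,\hat p\hat q)$, the set of calibrations with the same fitted values as $\hat q$.

By Section 3, it is enough to show that $\hat p\hat q$ approaches $h^*$. But Section 3 also says that, in large samples, $\Theta(\hat p,\hat h)$ is likely to be nonempty. In that case only the penalty keeps $\hat q$ from fitting the data exactly. The penalty amounts to $\kappa$ pseudocounts for each entry of $q$, and Lemma 2 bounds their effect:

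> If an exact fit exists, Pearson's chi-square statistic for the MLM fit is at most the total number of pseudocounts.

This bound is deterministic and does not grow with any sample size. A heavily sampled subpopulation therefore cannot spoil the fit in a lightly sampled one.

## 5 Conclusions

The consistency of the MLM follows from the continuity of matrix inversion and the first-order condition at a maximum. It holds whenever all the sample sizes grow, however unevenly.

## A Proof of the theorem

The setting is that of [1, Appendix A].

- $p^*$ is a stochastic $|\Omega_\ell|\times|\Omega_X|$ matrix with linearly independent rows.
- $q^*$ is a stochastic $|\Omega_X|\times|\Omega_Y|$ matrix with strictly positive entries, and $h^*=p^*q^*$.
- Row $\ell$ of $\hat p$ is the empirical distribution of $N_{X,\ell}$ independent draws from row $\ell$ of $p^*$.
- Row $\ell$ of $\hat h$ is the empirical distribution of $N_{Y,\ell}$ independent draws from row $\ell$ of $h^*$.
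- $\Theta(p,h)$ is the set of stochastic $q$ with $pq=h$, and $|\cdot|_\infty$ is the largest absolute entry of a matrix.

Fix $\kappa>0$, and let $\hat q$ be the stochastic matrix that maximizes

$$F(q)=\sum_{\ell,y}N_{Y,\ell}\,\hat h_{\ell y}\log(\hat pq)_{\ell y}+\kappa\sum_{x,y}\log q_{xy}.$$

Since $F$ is strictly concave and tends to $-\infty$ as any entry of $q$ tends to zero, $\hat q$ exists, is unique, and has positive entries. Put $r=\hat p\hat q$, a stochastic matrix with entries in $(0,1]$, and $\hat\Theta=\Theta(\hat p,r)$.

**Theorem.** *If $N_{X,\ell},N_{Y,\ell}\to\infty$ for every $\ell$, then $\inf_{q\in\hat\Theta}|q^*-q|_\infty\to0$ in probability.*

The theorem of [1] has the same conclusion under the additional hypothesis that $N_{Y,\ell'}/\sum_\ell N_{Y,\ell}\ge\rho>0$ for every $\ell'$.

*Proof.* All limits here are in probability. The law of large numbers gives $(\hat p,\hat h)\to(p^*,h^*)$. By Lemma 1 below, $\Theta(\hat p,\hat h)$ is therefore nonempty with probability tending to one. On that event, Lemma 2 below and $r_{\ell y}\le1$ give

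$$(\hat h_{\ell y}-r_{\ell y})^2\le\frac{\kappa|\Omega_X||\Omega_Y|}{N_{Y,\ell}}\qquad\text{for all }\ell,y.$$

Hence $(\hat p,r)\to(p^*,h^*)$ as well. By Lemma 1 again, the distance from $q^*$ to $\Theta(\hat p,r)=\hat\Theta$ tends to zero. □

**Lemma 1.** *For all stochastic $p,h$ sufficiently close to $p^*,h^*$, the set $\Theta(p,h)$ contains a matrix $Q(p,h)$ with positive entries, and $Q(p,h)\to q^*$ as $(p,h)\to(p^*,h^*)$.*

*Proof.* Extend the rows of $p^*$ to a basis of $\mathbb R^{|\Omega_X|}$ using standard unit vectors, and let $e$ be the matrix whose rows are the added vectors (there may be none). Define $Q=Q(p,h)$ by the square system

$$\begin{pmatrix}p\\ e\end{pmatrix}Q=\begin{pmatrix}h\\ eq^*\end{pmatrix}.$$

At $(p^*,h^*)$ the coefficient matrix is invertible and the solution is $q^*$, which has positive entries. By continuity of inversion, for nearby $(p,h)$ the coefficient matrix stays invertible, and $Q$ has positive entries and tends to $q^*$. The top block says that $pQ=h$. Finally, let $\mathbf 1$ denote a column of ones. Both stacked matrices are stochastic, so

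$$Q\mathbf 1=\begin{pmatrix}p\\ e\end{pmatrix}^{-1}\mathbf 1=\mathbf 1.\qquad\square$$

**Lemma 2.** *If $\Theta(\hat p,\hat h)$ is nonempty, then*

$$\sum_{\ell,y}N_{Y,\ell}\,\frac{(\hat h_{\ell y}-r_{\ell y})^2}{r_{\ell y}}\le\kappa|\Omega_X||\Omega_Y|.$$

*Proof.* Take $q\in\Theta(\hat p,\hat h)$, so that $\hat p(q-\hat q)=\hat h-r$. The segment from $\hat q$ to $q$ consists of stochastic matrices. So the derivative of $F$ at its maximizer $\hat q$, in the direction $q-\hat q$, is at most zero:

$$\sum_{\ell,y}N_{Y,\ell}\,\hat h_{\ell y}\,\frac{\hat h_{\ell y}-r_{\ell y}}{r_{\ell y}}+\kappa\sum_{x,y}\left(\frac{q_{xy}}{\hat q_{xy}}-1\right)\le0.$$

The rows of $\hat h$ and $r$ sum to one, so $\sum_{\ell,y}N_{Y,\ell}(\hat h_{\ell y}-r_{\ell y})=0$. Subtracting this from the first sum turns it into the left side of the claim. Each of the $|\Omega_X||\Omega_Y|$ terms of the second sum is at least $-1$. □
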